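# A sharp threshold for the computational advantage of CIR diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tweedie's formula expresses the score of a diffusion model as a posterior expectation, so the noising process decides which inference problem the model must solve. For sparse rank-one $n\times n$ matrices, Gaussian noise leads to a problem that is believed to be intractable. We prove that Cox–Ingersoll–Ross (CIR) noise removes this obstruction, and we locate the transition in its shape parameter $a$. For $a=n^{-1-\varepsilon}$, the score can be computed in polynomial time to any inverse-polynomial accuracy. For $a=n^{-1+\varepsilon}$, as for Gaussian noise, every low-degree estimator has a loss polynomially larger than the optimum when the support is polynomially larger than $\sqrt n$. In the window $a=b/n$ we find the exact asymptotic loss of the best local estimator. It is optimal if and only if $b\le b_*$, where $b_*$ is determined by the relative entropy of a critical branching process hidden in a random tree.

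## 1. Introduction

A diffusion generative model has two parts.

- *Forward process*: a stochastic differential equation, run independently in each coordinate, turns data into noise.
- *Backward process*: its time reversal turns noise into data. Running it requires the score, which is the gradient of the log-density of the noisy data.

The usual variance exploding (VE) and variance preserving (VP) models use Gaussian noise. Tang, Touzi, Zhang and Zhou [17] extend Tweedie's formula to state-dependent noise, including geometric Brownian motion (GBM) and the CIR process
$$
dX_t=\alpha(t)(a-X_t)\,dt+\sqrt{2\alpha(t)X_t}\,dW_t .\tag{1.1}
$$
They suggest that such noise can be preferable for some tasks, and they give experimental evidence. We ask whether it can make an intractable score tractable.

The natural test case comes from Montanari and Vu [12]. Sparse rank-one matrices are trivial to sample, yet their Gaussian score is intractable under a standard conjecture. Since (1.1) needs nonnegative data, we use the unsigned version of their example. Fix $\kappa\in(0,1)$, and put $k=n^\kappa$ and $\rho=k/n$. Let $S$ contain each element of $[n]$ independently with probability $\rho$. The data are
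$$
Z_p=\mathbf 1\{i,j\in S\},\qquad p=\{i,j\}\subset[n].
$$
The dimension is $d=\binom n2$, and the entropy of $Z$ is $H\sim k\log(1/\rho)$.

We judge a score estimator $\hat u$ by the likelihood-weighted denoising score-matching loss $\mathcal L(\hat u)$ of [16], written out in (2.2). Its minimum is $H$. The excess $\mathcal L(\hat u)-H$ is the weighted $L^2$ score error that appears in Girsanov bounds for the backward process. Running times count arithmetic operations and evaluations of exponential and Bessel functions.

**Contributions.** Our first result is that a small shape parameter makes the score tractable across all noise levels.

**Theorem 1.1.** *Let $a=n^{-1-\varepsilon}$ with $\varepsilon>0$, and let $\lambda>0$. There is a randomized polynomial-time estimator of the CIR score with $\mathcal L(\hat u)\le H+n^{-\lambda}$ for all large $n$.*

The next result gives the matching exponent. An estimator has *degree* $D\ge1$ if, once the time and the entry $p$ are fixed, $\hat u_p$ is a sum of functions of at most $D$ other entries each. Let $\theta(c)$ be the survival probability of a Poisson$(c)$ branching process.

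**Theorem 1.2.** *Let $\kappa>1/2$, and let $\hat u$ have degree $D=o(k^2/n)$.*

1. *For VE, VP and GBM noise, $\mathcal L(\hat u)\ge(\frac1{4e}-o(1))\,n$.*
2. *For CIR noise with $1/n\le a=O(1)$, $\mathcal L(\hat u)=\Omega(\min\{k\sqrt{na},\,n\})$.*
3. *For CIR noise with $a=b/n$ and fixed $b>e$,*
$$\liminf_{n\to\infty}\frac{\mathcal L(\hat u)}H\ge1+\frac12\int_1^{\sqrt{b/e}}\theta(c)^2\,dc .$$

The formulae in [17] are derived for $a>1$, and the experiments there use $a=1$. On our data the advantage appears only far below this range, where the process spends most of its time near zero.

In the window $a=b/n$ we obtain an exact answer for local estimators. Fix $\zeta\ge1$, and let $G$ be the weighted graph of noisy entries that are at least $\tau=n^{-\zeta}$, in the scaling of Section 2. The *ball* of $p=\{i,j\}$ is the weighted subgraph of $G-p$ induced by the vertices within distance $R$ of $i$ or $j$, up to isomorphisms fixing $i$ and $j$. An estimator is *$R$-local* if $\hat u_p$ depends only on the time, the entry $p$ and this ball. Message-passing networks on $G$ with $R$ layers are $R$-local.

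Let $(y_j)$ be a Poisson process on $(0,\infty)$ with intensity $\omega(dy)=be^{-y}\,dy/y$. Define random variables by
$$
L_0=1,\qquad L_{h+1}=e^{-c}\prod_j\Big(1+\frac{cy_j}{b}L_h^{(j)}\Big),\tag{1.2}
$$
where the $L_h^{(j)}$ are copies of $L_h$, independent of each other and of $(y_j)$. Set
$$
K(b,c)=\sup_h\mathbb E[L_h\log L_h],\qquad c_*(b)=\sup\big(\{1\}\cup\{c:K(b,c)<\infty\}\big).
$$

**Theorem 1.3.** *Let $a=b/n$ with $b>0$ fixed, and let $\log\log n\ll R\ll\log n/\log\log n$. Then*
$$
\lim_{n\to\infty}\ \inf_{\hat u\ R\text{-local}}\frac{\mathcal L(\hat u)}H=1+\frac12\int_1^{c_*(b)}\theta(c)^2\,dc ,
$$
*and the limit is attained by estimators with running time $d^{1+o(1)}$. The limit equals $1$ if and only if $b\le b_*$. Here $b_*\in(e^{-\gamma},e)$ is the unique solution of*
$$K(b,1)=\gamma+\log b,$$
*and $\gamma$ is Euler's constant.*

**Table 1. Score-matching loss for $1/2<\kappa<1$**

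| Noise | Loss | Estimators |
|---|---|---|
| VE, VP, GBM, CIR with fixed $a$ | $\Omega(n)$ | all of low degree |
| CIR, $a=n^{-1+\varepsilon}\le1$ | at least $n^{\Omega(1)}H$ | all of low degree |
| CIR, $a=b/n$, $b>b_*$ | $(1+\Theta(1))H$ | best local |
| CIR, $a=b/n$, $b\le b_*$ | $(1+o(1))H$ | local, almost linear time |
| CIR, $a=n^{-1-\varepsilon}$ | at most $H+n^{-\lambda}$ | polynomial time |

The lower bounds are unconditional for the stated classes. For general polynomial-time algorithms they are evidence rather than proof. All results concern computing the score of a known law. We do not study learning it from samples or discretizing the backward process.

**Related Works.** Computational bottlenecks for Gaussian diffusions are studied in [4, 12]. The remedy noted in [12] is to run the diffusion on the latent vector. We keep the data coordinates and change only the scalar noise. CIR noise for categorical data was proposed in [13], and sparsity-preserving noise has been found useful in graph generation [19]. Chen and Wang [3] separate diffusion models by the number of calls to a score oracle, whereas we study the cost of the score itself.

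Low-degree bounds for planted submatrices and subgraphs are due to Schramm and Wein [14] and, with the sharp constant, to Sohn and Wein [15]. Part 1 of Theorem 1.2 essentially restates their result, and Section 5 adapts the certificate method of [15]. Our notion of degree is the coordinate degree of [9]. The scale $a\approx1/n$ agrees with the log-density prediction of [2].

For local recovery of one community, Montanari [11] and Hajek, Wu and Xu [6] identify a threshold at signal-to-noise ratio $1/e$, in regimes where the planted and background edge densities are comparable. That value corresponds to $b=e$ here. In our problem the ratio of the densities diverges, and the threshold $b_*$ is strictly smaller.

The proof of Theorem 1.1 combines disagreement percolation [18], the path encoding of Jerrum and Sinclair [8], and annealing under weak Poincaré inequalities [7].

**Organization of the Paper.** Section 2 sets up the model and the loss. Sections 3, 4 and 5 prove Theorems 1.1, 1.3 and 1.2, respectively. Section 6 concludes, and the appendix proves a local approximation lemma.

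## 2. CIR diffusion models and Tweedie's formula

Run (1.1) in each coordinate from $X_0=Z$. Assume that $\alpha$ is positive and continuous, and that $A(t)=\int_0^t\alpha$ tends to infinity. Put
$$s=\frac1{e^{A(t)}-1},\qquad Y=\frac{X_t}{1-e^{-A(t)}}.$$
The signal level $s$ ranges over $(0,\infty)$. For every $a>0$, the entries $Y_p$ are independent given $Z$, with law Gamma$(a+N_p,1)$, where $N_p$ is Poisson$(sZ_p)$.

Let $g_a$ be the Gamma$(a,1)$ density. Write $Q$ and $P_s$ for the law of $Y_p$ given $Z_p=0$ and $Z_p=1$. Then $Q$ has density $g_a$, and
$$
\Lambda_s(y):=\frac{dP_s}{dQ}(y)=e^{-s}F_a(sy),\qquad F_a(w)=\sum_{m\ge0}\frac{w^m}{m!\,(a)_m},
$$
where $(a)_m=a(a+1)\cdots(a+m-1)$. Define
$$
\ell_s=\frac{\Lambda_s'}{\Lambda_s},\qquad v_\beta=\frac{\beta\Lambda_s'}{1-\beta+\beta\Lambda_s}\quad(0\le\beta\le1).
$$

The density of $Y$ with respect to $Q^{\otimes d}$ is $r_s(y)=\mathbb E\prod_p\Lambda_s(y_p)^{Z_p}$. The score of $Y$ is therefore $(\log g_a)'(y_p)+u_p$, where
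$$
u_p=\partial_p\log r_s=\mathbb E[Z_p\mid Y]\,\ell_s(Y_p)=v_{\beta_p}(Y_p),\qquad \beta_p=\mathbb P(Z_p=1\mid Y_{-p}).\tag{2.1}
$$
Here $Y_{-p}$ denotes all entries except $Y_p$. This is the CIR Tweedie formula of [17] for binary data. In these variables the likelihood weight $\alpha(t)X_t\,dt$ becomes $Y\,ds/s$, so the loss is
$$
\mathcal L(\hat u)=\int_0^\infty\mathcal L_s(\hat u)\,\frac{ds}s,\qquad
\mathcal L_s(\hat u)=\sum_p\mathbb E\Big[Y_p\big(\hat u_p(s,Y)-Z_p\ell_s(Y_p)\big)^2\Big].\tag{2.2}
$$
The expectation includes any internal randomness of $\hat u$.

Let $I(s)$ be the mutual information of $Z$ and $Y$. Define the measure $J_s(dy)=y\ell_s(y)^2P_s(dy)$, and let $J(s)$ be its total mass. The following is a de Bruijn identity; see [1] for related gamma identities.

**Proposition 2.1.** *For every $d\ge1$ and every law of $Z$ on $\{0,1\}^d$,*
$$
\mathcal L_s(\hat u)=sI'(s)+\sum_p\mathbb E[Y_p(\hat u_p-u_p)^2],
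$$
*and $\mathcal L(u)$ is the entropy of $Z$. Moreover, $J(s)=s\frac d{ds}\mathrm{KL}(P_s\|Q)$.*

*Proof.* Let $\mathcal G=y\partial_y^2+(a-y)\partial_y$. The equation $wF_a''+aF_a'=F_a$ gives $s\partial_s\Lambda_s=-\mathcal G\Lambda_s$, and hence $s\partial_sr_s=-\sum_p\mathcal G_pr_s$. Integration by parts yields
$$
s\frac d{ds}\int r_s\log r_s\,dQ^{\otimes d}=\sum_p\mathbb E[Y_pu_p^2].
$$
There are no boundary terms, because $r_s$ is smooth up to the boundary, is bounded below, and has derivatives of growth $e^{O(\sqrt{|y|})}$. Taking $r_s=\Lambda_s$ gives the formula for $J$.

Now $I(s)=\sum_p\mathbb P(Z_p=1)\mathrm{KL}(P_s\|Q)-\int r_s\log r_s\,dQ^{\otimes d}$. Therefore
$$sI'(s)=\sum_p\mathbb E\big[Y_p(Z_p\ell_s(Y_p)^2-u_p^2)\big]=\mathcal L_s(u),$$
by (2.1). The decomposition of $\mathcal L_s(\hat u)$ follows from orthogonality of conditional expectation. Finally $I(0+)=0$, and $I(s)$ tends to the entropy as $s\to\infty$, since $Y/s\to Z$ in probability. ∎

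After a change of time and an entrywise change of variables, VE, VP and GBM noise all become $Y_p\sim\mathcal N(sZ_p,s)$. For GBM, the values $0$ and $1$ are first encoded by two distinct positive numbers. We again take schedules for which $s$ ranges over $(0,\infty)$. In this case $\Lambda_s(y)=e^{y-s/2}$ and $\ell_s=1$, and the weight $Y_p$ in (2.2) is replaced by $s/2$. Proposition 2.1 is then the I-MMSE identity [5].

**Lemma 2.2.** *For CIR noise and all $a,s,y>0$,*
$$
e^{-s}\Big(1+\frac{sy}a\Big)\le\Lambda_s(y)\le e^{-s+sy}\Big(1+\frac{sy}a\Big),
$$
$$
\frac{se^{-s}g_{a+1}(y)}{y+a/s}\le\frac{J_s(dy)}{dy}\le\frac{se^{2sy}g_{a+1}(y)}{y+a/s}.
$$
*Also, $\chi^2(P_s\|Q)=F_a(s^2)-1\le e^{s^2/a}-1$.*

*Proof.* We have $F_a'=F_{a+1}/a$ and $1\le F_{a+1}(w)\le e^w$. Hence
$$1+w/a\le F_a(w)\le(1+w/a)F_{a+1}(w).$$
This gives the bounds on $\Lambda_s$, and also $1\le(y+a/s)\ell_s(y)\le e^{sy}$. The density of $J_s$ is $\ell_s(y)\,se^{-s}F_{a+1}(sy)g_{a+1}(y)$, which gives the second pair of bounds.

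The generating function of the Laguerre polynomials reads $\Lambda_s=\sum_m(-s)^m\mathsf L_m^{(a-1)}/(a)_m$. These polynomials are orthogonal in $L^2(Q)$ with squared norms $(a)_m/m!$. Thus $\int\Lambda_s^2\,dQ=F_a(s^2)$. Finally, $F_a(w)\le e^{w/a}$ because $(a)_m\ge a^m$. ∎

Large signal levels can be handled by counting large entries.

**Lemma 2.3.** *Let $a=O(1/n)$ and $\lambda>0$. There is a constant $C_0$ such that, with $s_0=C_0\log n/k$, a $1$-local estimator with running time $O(d)$ satisfies $\int_{s_0}^\infty\mathcal L_s(\hat u)\,ds/s\le n^{-\lambda}$ for large $n$.*

*Proof.* Guess that $Z_p=1$ if each endpoint of $p$ lies in at least $\log n$ other pairs $p'$ with $Y_{p'}\ge1$. For an endpoint outside $S$, this count is binomial with mean at most $na=O(1)$. For an endpoint in $S$, it dominates a binomial variable with mean $(n-2)\rho(1-e^{-s})/e\ge C_0\log n/10$. For large $C_0$, the guess is therefore wrong with probability at most $\eta=n^{-\lambda-3}$, given $Z_p$. It is independent of $Y_p$ given $Z_p$.

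Output $v_{1-\eta}(Y_p)$ if the guess is $1$, and $v_\eta(Y_p)$ otherwise. Let $\mathcal C(\beta,z)$ be the loss of $v_\beta$ on one entry with value $z$, integrated over all $s$. Proposition 2.1 gives
$$\beta\,\mathcal C(\beta,1)+(1-\beta)\,\mathcal C(\beta,0)=\mathsf h(\beta),$$
where $\mathsf h$ is the binary entropy. A right guess thus costs at most $2\mathsf h(\eta)$, and a wrong one at most $\mathsf h(\eta)/\eta$. The total loss is at most $3d\,\mathsf h(\eta)\le n^{-\lambda}$. ∎

## 3. Computing the score below the threshold

In this section $a=n^{-1-\varepsilon}$ and $s\le s_0$. All estimates are uniform in $s$. By (2.1), it is enough to sample from the posterior of $S$. The key fact is that two independent posterior samples disagree only on clusters of bounded size, even when the graph of large entries has a giant component.

### 3.1. A weak Poincaré inequality

Reveal the entries one at a time, in order of their larger endpoint. At each stage there is an $m$ such that we have seen all pairs in $[m-1]$ and some pairs in $[m]$ containing $m$. Fix a stage. In this subsection, write $S$ for $S\cap[m]$, and let $\pi$ be its posterior law. Let $\Gamma$ be the graph of revealed pairs with $Y_p\ge a/n^2$.

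A set $A\subset[m]$ contains between $|A|^2/2-2|A|$ and $|A|^2/2$ revealed pairs. The product of $F_a(sY_p)$ over the revealed pairs outside $\Gamma$ is at most $e$. Hence
$$
\pi(A)\propto w(A)\,e^{-s|A|^2/2}\,\phi(A),\qquad
w(A)=\Big(\frac\rho{1-\rho}\Big)^{|A|}\prod_{p\in\Gamma,\ p\subset A}F_a(sY_p),\tag{3.1}
$$
where $1\le\phi(A)\le e^{1+2s|A|}$.

Consider the lazy Metropolis chain for $\pi$ that proposes $A\to A\triangle T$, with $T$ uniform among subsets of $[m]$ of size less than $r$. Let $\mathcal D$ be its Dirichlet form.

**Proposition 3.1.** *For every $B>0$ there are constants $r$ and $C$ such that, for large $n$, at every stage and for every $f$,*
$$
\operatorname{Var}_\pi f\le n^C\,\mathcal D(f)+\eta\,(\max f-\min f)^2 .
$$
*Here $\eta\ge0$ depends only on the revealed entries, and $\mathbb E\eta\le n^{-B}$.*

*Proof.* Draw $S'$ from $\pi$, independently of $S$ given the revealed entries. Then $(S',\Gamma)$ has the same law as $(S,\Gamma)$. Call an event *likely* if it fails with probability $o(n^{-B})$.

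*Step 1: disagreement clusters are small.* Given $S$, a pair not contained in $S$ belongs to $\Gamma$ with probability at most $q=O(a\log n)$. A pair contained in $S$ does so with probability at most $q+s$. Note that $nq\le n^{-\varepsilon+o(1)}$ and $k(q+s)=O(\log n)$.

Count the trees in $\Gamma$ with $r$ vertices, at least half of which lie outside $S$. In the expected count, the root contributes a factor $n$. Every other vertex contributes at most $nq$ if it is outside $S$, and at most $k(q+s)$ if it is in $S$. The expected count is thus at most $n^{1-\varepsilon(r/2-1)+o(1)}$. Similarly, the expected number of vertices outside $S$ with degree at least $r$ is at most $n(nq)^r$.

Fix $r$ so large that it is likely that there is no such tree or vertex, for either $S$ or $S'$. Each vertex of $S\triangle S'$ is outside $S$ or outside $S'$. So it is likely that every component of $\Gamma[S\triangle S']$ has fewer than $r$ vertices, and that every vertex of $S\triangle S'$ has degree less than $r$ in $\Gamma$.

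*Step 2: there are $O(1/s)$ disagreements.* Condition on $S$. Put $k'=|S\cap[m-1]|$ and $t=\lceil C_1/s\rceil$, and suppose that $k'\ge t$. The pairs in $S\cap[m-1]$ belong to $\Gamma$ independently, each with probability at least $s/2$. A given $t$-subset of this set therefore meets at least $tsk'/5$ of these edges in expectation.

If $C_1\ge10r$, the Chernoff bound shows that all vertices of the subset have degree less than $r$ with probability at most $e^{-tsk'/40}$. There are at most $(esk')^t$ subsets, and $sk'\ge C_1$. For large $C_1$, the union bound is at most $e^{-t}=n^{-\omega(1)}$. The same argument applies to $S'$. With Step 1, it is likely that
$$
\text{all components of }\Gamma[S\triangle S']\text{ have size}<r,\qquad s|S\triangle S'|\le2C_1+2,\qquad |S|+|S'|\le4k.\tag{3.2}
$$

*Step 3: exchanging clusters costs a polynomial factor.* Let $T_1,\dots,T_l$ be the components of $\Gamma[S\triangle S']$, ordered by least vertex. The *orbit* of $(S,S')$ consists of the $2^l$ pairs $(S\triangle T,S'\triangle T)$, where $T$ is a union of components. Condition (3.2) depends only on the orbit, as do the quantities $w(A)w(A')$ and $|A|+|A'|$ for $(A,A')$ in it.

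By (3.1) and $sk\le C_0\log n$, on an orbit satisfying (3.2) we have
$$
\pi(A)\pi(A')\propto e^{-s\Delta^2/4},\qquad\Delta=|A|-|A'|,\tag{3.3}
$$
up to a factor between $1$ and $n^{C_2}$, for a constant $C_2$.

Under the uniform law on the orbit, $\Delta=\sum_j\pm\delta_j$ with independent fair signs and $|\delta_j|\le|T_j|$. By (3.2), $s\sum_j\delta_j^2\le C_3$ for a constant $C_3$. Jensen's inequality shows that the mean of $e^{-s\Delta^2/4}$ is at least $e^{-C_3/4}$. So the conditional law of $(S,S')$ on its orbit has density at most $n^{C_2}e^{C_3/4}$ with respect to the uniform law.

Put
$$A_j=S\triangle(T_1\cup\dots\cup T_j),\qquad A_j'=S'\triangle(T_1\cup\dots\cup T_j).$$
If $(S,S')$ is uniform on the orbit, then so is each $(A_j,A'_j)$. Hoeffding's inequality bounds the uniform probability of $s\Delta^2>C_4\log n$ by $2n^{-C_4/(2C_3)}$. Take $C_4$ large and use a union bound over $j$. By (3.3), it is likely that
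$$
\pi(S)\pi(S')\le n^{C_5}\,\pi(A_j)\pi(A'_j)\quad\text{for all }j,\tag{3.4}
$$
where $C_5=C_2+C_4/4$.

*Step 4: canonical paths.* Call $(S,S')$ *good* if (3.2) and (3.4) hold, and let $\eta$ be the $\pi\otimes\pi$ measure of the other pairs. Then $\mathbb E\eta\le n^{-B}$. Join each good pair by the path $S=A_0,A_1,\dots,A_l=S'$.

Fix a transition $(U,V)$, and consider the good pairs with $(A_{j-1},A_j)=(U,V)$ for some $j$. Such a pair is determined by $A'_{j-1}$. Indeed, $U\triangle A'_{j-1}=S\triangle S'$ gives the components, and $U\triangle V=T_j$ tells us which ones have already been exchanged. The pair is likewise determined by $A'_j$.

By (3.4), these pairs have total weight at most $n^{C_5}\min\{\pi(U),\pi(V)\}$. Cauchy–Schwarz along the paths now gives
$$
\sum_{\text{good}}\pi(S)\pi(S')\big(f(S)-f(S')\big)^2\le n^{C_5+1}\sum_{|U\triangle V|<r}\min\{\pi(U),\pi(V)\}\big(f(U)-f(V)\big)^2 .
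$$
The last sum is at most $4n^r\mathcal D(f)$. The remaining pairs contribute at most $\eta(\max f-\min f)^2$ to the variance. ∎

### 3.2. Proof of Theorem 1.1

For $s>s_0$, use Lemma 2.3 with $\lambda+1$ in place of $\lambda$. For $s\le s_0$, fix $p$ and relabel the vertices so that $p$ is revealed last.

We maintain an approximate posterior sample through the stages, stopping just before $p$. When a new vertex enters, we add it to the sample with probability $\rho$, which is the exact update. When a new entry is revealed, we run $n^{C+1}$ steps of the Metropolis chain for the new posterior.

Outside an event of probability $n^{-\omega(1)}$, all entries are at most $\log^2n$. Lemma 2.2 then shows that the old posterior has density $f\le W:=n^{2+\varepsilon}$ with respect to the new one. The transition operator $\mathsf P$ of a lazy reversible chain satisfies $\operatorname{Var}(\mathsf Pf)\le\operatorname{Var}f-\mathcal D(f)$, and it does not increase $\max f-\min f$. Proposition 3.1 therefore gives
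$$
\operatorname{Var}_\pi\big(\mathsf P^{\,n^{C+1}}f\big)\le W^2(e^{-n}+\eta).
$$
Markov kernels contract total variation, so the errors of the stages add. The final expected total variation error is at most $dW(e^{-n/2}+n^{-B/2})+n^{-\omega(1)}$.

Choose $B$ large and average over polynomially many independent runs. This gives an estimate $\hat\beta_p\in[0,1]$, computed from $Y_{-p}$, with $\mathbb E|\hat\beta_p-\beta_p|\le n^{-\lambda-3}$. Output $\hat u_p=v_{\hat\beta_p}(Y_p)$.

It remains to bound the loss. Write $E_\beta=1-\beta+\beta\Lambda_s$. For $s\le1$ we have $E_\beta\ge\max\{e^{-1},\beta\Lambda_s\}$, and hence $|\beta-\hat\beta|\Lambda_s\le eE_\beta E_{\hat\beta}$. Given $Y_{-p}$, the entry $Y_p$ has law $E_{\beta_p}\,dQ$. The conditional excess loss is thus
$$
\int y\,(v_\beta-v_{\hat\beta})^2E_\beta\,dQ=(\beta-\hat\beta)^2\int\frac{y\,\Lambda_s'^2}{E_\beta E_{\hat\beta}^2}\,dQ\le e^2|\beta-\hat\beta|\,J(s),
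$$
with $\beta=\beta_p$ and $\hat\beta=\hat\beta_p$. Lemma 2.2 gives $J(s)=O(s\log n)$ for $s\le s_0$. Summing over $p$ and integrating, the excess loss on $(0,s_0]$ is $o(n^{-\lambda})$. Proposition 2.1 completes the proof. ∎

## 4. The critical window

In this section $a=b/n$, the depth $R$ is as in Theorem 1.3, and we write $s=c/k$, so that $ds/s=dc/c$. Lemma 2.2 gives
$$
d\rho^2J(s)\le(1+o(1))\frac{cH}2,\qquad d\rho^2J_s((0,1])\sim\frac{cH}2 .\tag{4.1}
$$
The first estimate is uniform over $c\le C_0\log n$, and the second holds for fixed $c>0$. Thus the estimator $\hat u=0$ pays about $H/2$ per unit of $c$. We shall see that an estimator avoids this cost on the pairs whose two endpoints it can recognize as members of $S$.

### 4.1. A testing problem on trees

Consider a random tree with weighted edges and with marked and unmarked vertices. Every vertex has *ordinary* children, which are unmarked, with edge weights forming a Poisson process of intensity $\omega$. A marked vertex also has marked children, with edge weights forming a Poisson process of intensity $ce^{-y}dy$.

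Let $\mathbf P$ and $\mathbf Q$ be the laws of the tree, with marks erased, when the root is marked and unmarked, respectively. By the likelihood ratio formula for Poisson processes, the density of $\mathbf P$ with respect to $\mathbf Q$ on the first $h$ generations is the variable $L_h$ of (1.2). In particular, $L_h\ge e^{-c}$ is a $\mathbf Q$-martingale, and $K_h:=\mathbb E_{\mathbf P}\log L_h$ increases to $K(b,c)$.

We have
$$
K(b',tc)\le K(b,c)\qquad\text{whenever }0<t\le1\text{ and }b'\ge tb.\tag{4.2}
$$
To see this, keep each edge with probability $t$ and retain the root component. Give each remaining vertex new children with intensity $(b'-tb)e^{-y}dy/y$, each carrying an independent unmarked tree with parameter $b'$. This operation maps both laws for $(b,c)$ to those for $(b',tc)$, so (4.2) follows from data processing.

**Proposition 4.1.** *The number $b_*=\inf\{b:K(b,1)<\infty\}$ lies in $(e^{-\gamma},e)$ and is the unique solution of $K(b,1)=\gamma+\log b$. We have $c_*(b)=1$ for $b\le b_*$, and $1<c_*(b)\le b/b_*$ for $b>b_*$.*

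*Proof. Step 1: a moment recursion.* Let $V_h=c\xi L_h/b$, where $L_h$ has its law under $\mathbf P$ and $\xi$ is an independent Exp$(1)$ variable. The exponential formula for Poisson processes gives, for $-1<\operatorname{Re}\delta\le1$,
$$
\mathbb E_{\mathbf P}L_{h+1}^\delta=\mathbb E_{\mathbf Q}L_{h+1}^{1+\delta}=\exp\Big(c\,\mathbb E\,\frac{(1+V_h)^{1+\delta}-1-(1+\delta)V_h}{V_h}\Big).\tag{4.3}
$$
All terms are finite, by induction with $\delta=1$. For imaginary $\delta$, the fraction is a bounded continuous function of $V_h$. So, again by induction, the law of $L_h$ under $\mathbf P$ is weakly continuous in $(b,c)$.

Put
$$
\varphi_\delta(v)=v^{1+\delta}+1+(1+\delta)v-(1+v)^{1+\delta},
$$
$$
A=c\,(c/b)^\delta\,\Gamma(1+\delta),\qquad B_h=c\,\mathbb E\frac{\varphi_\delta(V_h)}{V_h},\qquad w_h=c\,\mathbb EV_h^\delta=A\,\mathbb E_{\mathbf P}L_h^\delta .
$$
Then (4.3) becomes
$$
w_{h+1}=A\,e^{w_h-B_h}.\tag{4.4}
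$$
For $\delta=1$ we have $B_h=0$ and $w_0=A=c^2/b$. At $(b,c)=(e,1)$, this gives $w_h\le1$ for all $h$. Hence $K(e,1)\le1$ by Jensen's inequality.

For $0<\delta<1$, the function $\varphi_\delta$ is convex, and $0\le\varphi_\delta(v)\le2v$. Since
$$B_h=\int\mathbb E_{\mathbf Q}\,\varphi_\delta(cyL_h/b)\,\omega(dy),$$
the sequence $B_h$ is nondecreasing. Suppose that, for some $h$ and some $\delta\in(0,1)$,
$$
w_h<1\qquad\text{and}\qquad Ae^{1-B_h}<1.\tag{4.5}
$$
Then (4.4) keeps all later terms of $(w_h)$ below $1$, so $K(b,c)<\infty$. Each $B_h$ is continuous in $(b,c)$, and so is each $w_h$ by (4.4). Hence (4.5) is an open condition on $(b,c)$.

In the next two steps, assume that $c=1$ and $K(b,1)<\infty$. Then $L_h$ is uniformly integrable under $\mathbf Q$, and its limit $L=d\mathbf P/d\mathbf Q$ satisfies $\mathbb E_{\mathbf P}\log L=K(b,1)$. Put $V=\xi L/b$ and
$$\mu=\mathbb E\log V=K(b,1)-\gamma-\log b .$$

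*Step 2: $\mu\le0$.* Let $N_h$ be the number of marked vertices in generation $h$. Then $\mathbb EN_h=1$ and $\mathbb EN_h^2=1+h$. We use the spine decomposition [10], which here is the Mecke formula applied $h$ times. Under the law biased by $N_h$, the tree has a distinguished path of length $h$ from the root, with independent Exp$(1)$ weights. Deleting its edges leaves $h+1$ independent trees with law $\mathbf P$.

Applying (1.2) along the path shows that, under the biased law, $1+\log L$ is at least a sum of $h$ independent copies of $\log V$. If $\mu>0$, the law of large numbers gives $\mathbb E[N_h\mathbf 1\{\log L\ge\mu h/2\}]\to1$. By Cauchy–Schwarz,
$$\mathbf P(\log L\ge\mu h/2)\ge\frac{1-o(1)}{1+h}.$$
Summing over $h$ gives $\mathbb E_{\mathbf P}\log L=\infty$, a contradiction.

*Step 3: if $\mu<0$, then $K$ is finite in a neighborhood of $(b,1)$.* Define
$$w(\delta)=\mathbb EV^\delta,\qquad B(\delta)=\mathbb E[\varphi_\delta(V)/V].$$
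For complex $|\delta|<1/2$, we have $|\varphi_\delta(v)/v|\le C(1+v^{-1/2})$. Also $V,V_h\ge\xi/(eb)$. Thus $B$ is analytic near $0$. Dominated convergence in (4.4) gives
$$
w(\delta)-1-\log w(\delta)=B(\delta)-1-\log A(\delta)=:\Phi(\delta),\qquad-\tfrac12<\delta\le0 .
$$

As $\delta\uparrow0$, we have $w(\delta)=1+\mu\delta+o(\delta)$. So the analytic function $\Phi$ has a zero of order exactly two at $0$. Write $\Phi=\psi^2/2$, with $\psi$ analytic and $\psi'(0)=\mu$. Similarly, write $x-1-\log x=\sigma(x)^2/2$, with $\sigma$ analytic near $1$ and $\sigma'(1)=1$.

Comparing signs gives $w(\delta)=\sigma^{-1}(\psi(\delta))$ for small $\delta<0$. Therefore $\mathbb E_{\mathbf P}e^{\delta\log L}=w(\delta)/A(\delta)$ extends analytically across $0$.

Landau's theorem says that the Laplace transform of a positive measure on a half-line is singular at its abscissa of convergence [20, Chapter II, §5]. Since $\log L\ge-1$, it follows that $w(\delta)<\infty$ for small $\delta>0$. As $w'(0)=\mu<0$, we can fix $\delta\in(0,1/2)$ with $w(\delta)<1$.

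For this $\delta$, martingale convergence in $L^{1+\delta}(\mathbf Q)$ gives $w_h\to w$, and bounded convergence gives $B_h\to B$. By (4.4), $Ae^{1-B}=we^{1-w}<1$. Hence (4.5) holds for large $h$, which proves the claim.

*Step 4: the threshold.* Steps 1 and 2 give $e^{-\gamma}\le b_*\le e$. If $b>b'>b_*$, then (4.2) and Step 2 give
$$K(b,1)\le K(b',1)\le\gamma+\log b'<\gamma+\log b.$$
Step 3 then shows that $c_*(b)>1$.

The function $K(\cdot,1)$ is lower semicontinuous, by weak continuity and the bound $\log L_h\ge-1$. So $K(b_*,1)\le\gamma+\log b_*$. Strict inequality would, by Step 3, contradict the definition of $b_*$. Thus $b_*$ is the unique solution of the equation. The bounds $K(b_*,1)>0$ and $K(e,1)\le1$ exclude the endpoints $e^{-\gamma}$ and $e$.

Finally, if $c>1$ and $K(b,c)<\infty$, then $K(b/c,1)<\infty$ by (4.2). Hence $c\le b/b_*$. ∎

To *prune* a tree, delete the edges of weight below $\tau$ and keep the root component. Define $L^\tau_h$ by (1.2), with the product restricted to $y_j\ge\tau$ and with $e^{-c}$ replaced by $\exp(-ce^{-\tau})$. This is a function of the pruned tree.

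**Lemma 4.2.** *We have $\mathbf Q(L_R^\tau\ge n)\le1/n$. If $c>c_*(b)$ is fixed, then $\liminf_n\mathbf P(L_R^\tau\ge n)\ge\theta(c)$.*

*Proof.* Let $\mathbf P^\tau$ be the version of $\mathbf P$ in which marked children are born only with weights at least $\tau$. On $R$ generations, $L_R^\tau=d\mathbf P^\tau/d\mathbf Q$. The first claim is Markov's inequality.

Now let $c>c_*(b)$, so that $c>1$ and $K_h\to\infty$. Keeping only marked children in (1.2) gives
$$
\log L_{h+h_0}\ge\sum_{|x|=h}\log L_{h_0}(x)+\sum_{1\le|x|\le h}\log\frac{cy_x}b-c\sum_{j<h}N_j .
$$
Here $x$ ranges over marked vertices, $|x|$ is its generation, $y_x$ is the weight of its parent edge, and $L_{h_0}(x)$ is computed on its subtree.

On survival, $N_h/c^h$ has a positive limit by the Kesten–Stigum theorem [10]. By the law of large numbers, the right side divided by $N_h$ converges in probability, on survival, to $K_{h_0}-C(b,c)$. The constant $C(b,c)$ does not depend on $h_0$. Choose $h_0$ so that this limit is positive. Since $c^R\gg\log n$, we obtain $\liminf\mathbf P(L_R\ge n^2)\ge\theta(c)$.

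On $R$ generations, $\mathbf P$ and $\mathbf P^\tau$ differ in total variation by at most $\tau\sum_{h\le R}c^h=o(1)$. Moreover,
$$\mathbf P^\tau(L_R\ge n^2,\ L_R^\tau<n)\le n\,\mathbf Q(L_R\ge n^2)\le1/n.$$
The second claim follows. ∎

### 4.2. From balls to trees

Let $\mathbf T$ be the pruned branching process with one modification: each ordinary child is marked, independently, with probability $\rho$. Mark the vertices of $G$ that lie in $S$. Put $M=(\log n)^{3R}=n^{o(1)}$. Call a ball *regular* if it consists of two disjoint trees rooted at $i$ and $j$, has at most $M$ vertices, and has all weights at most $\log^2n$.

**Lemma 4.3.** *The following holds uniformly over $c\le C_0\log n$. Condition on the marks of $i$ and $j$. On regular balls, the law of the marked ball has density $1+O(n^{-\kappa/2})$ with respect to the law of the first $R$ generations of two independent copies of $\mathbf T$ with these root marks. The ball is regular with probability $1-O((\log n)^{-R})$.*

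The proof is in the appendix. The first $R$ generations of $\mathbf T$ have expected size at most $(\log n)^{2R}$, so they contain a marked ordinary child with probability at most $\rho M=o(1)$. Consequently, given $i,j\in S$, the ball is within $o(1)$ in total variation of two independent pruned $\mathbf P$-trees of depth $R$. Given $i,j\notin S$, the same holds with $\mathbf Q$.

### 4.3. The upper bound in Theorem 1.3

Take $C_0$ from Lemma 2.3 with $\lambda=1$, and use that lemma for $c>C_0\log n$. For $c\le1$, use $\hat u=0$. Fix a large constant $C$, and treat the two remaining ranges as follows. In both, the decision to accept $p$ depends only on its ball, so it is independent of $Y_p$ given $Z_p$.

**The range $1<c\le C$.** Accept $p$ if its ball is regular and both trees satisfy $L_R^\tau\ge n$. With $y_0=\rho M^3$, output
$$\hat u_p=\ell_s(Y_p)\,\mathbf 1\{p\text{ is accepted},\ Y_p>y_0\}.$$

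Suppose that $Z_p=1$. Rejection costs $J(s)$. By Lemma 2.2, acceptance costs
$$J_s((0,y_0])=O(s\log M)=o(s\log(1/\rho)).$$
If $c>c_*(b)$, Lemmas 4.2 and 4.3 show that $p$ is accepted with probability at least $\theta(c)^2-o(1)$.

Suppose that $Z_p=0$. Rejection costs nothing. Since $\Lambda_s$ is increasing, acceptance costs at most $J(s)/\Lambda_s(y_0)=O(J(s)/M^3)$. A copy of $\mathbf T$ whose root is marked with probability $\rho$ passes the test with probability at most $\rho+\rho M+1/n$. By Lemma 4.3, the unconditional probability of accepting $p$ is $O(\rho^2M^2)$. False acceptances therefore cost $O(d\rho^2J(s)/M)=o(H)$ in total.

By (4.1) and dominated convergence, for each $c_1\le C$,
$$
\limsup_n\frac1H\int_0^{c_1/k}\mathcal L_s(\hat u)\frac{ds}s\le\frac12\int_0^{c_1}\big(1-\theta(c)^2\mathbf 1\{c>c_*(b)\}\big)\,dc.\tag{4.6}
$$

**The range $C<c\le C_0\log n$.** Fix an integer $r\ge2$, independent of $C$, with $(2b)^r/r!\le1/2$ and $\rho^r\le n^{-3}$. Accept $p$ if its ball is regular and each root carries a complete $r$-ary subtree of depth $R$ with all weights at least $1$. Output $\ell_s(Y_p)$ on acceptance and $0$ otherwise.

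Let $f_h$ be the probability that an unmarked root of $\mathbf T$ carries such a subtree of depth $h$. Then $f_0=1$, and
$$f_{h+1}\le\frac{(b(f_h+\rho))^r}{r!}\le\frac12\max\{f_h,\rho\}^r.$$
Hence $f_R\le n^{-3}$. A false acceptance costs at most $e^sJ(s)$, so these contribute $o(1)$ to the loss.

A marked root has Poisson$(c/e)$ marked children with weight at least $1$. If each child carries a subtree of depth $h$ with probability at least $1/2$, then the root fails at depth $h+1$ with probability at most
$$\mathbb P\big(\mathrm{Poisson}(c/(2e))<r\big)\le2^re^{-c/(4e)}.$$
For large $C$ this is below $1/2$, so the bound holds at every depth by induction. By Lemma 4.3 and (4.1), false rejections in this range cost at most $(O(e^{-C/(4e)})+o(1))H$.

**The total loss.** The relation $1-\theta=e^{-c\theta}$ and integration by parts give
$$
\frac12\int_0^\infty(1-\theta(c)^2)\,dc=\int_0^1-\log(1-\theta)\,d\theta=1 .
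$$
Letting $C\to\infty$ sufficiently slowly with $n$ proves the upper bound. The exploration of a ball stops once it exceeds $M$ vertices, and both tests are recursions on a tree. The running time is therefore $d^{1+o(1)}$. ∎

The construction also bounds the mutual information. This has a consequence that we use in both lower bounds.

**Corollary 4.4.** *Fix $b>0$ and $c_1>1$. If an estimator satisfies $\int_0^{c_1/k}\mathcal L_s(\hat u)\,ds/s\ge(c_1/2-o(1))H$, then*
$$\liminf_n\frac{\mathcal L(\hat u)}H\ge1+\frac12\int_1^{c_1}\theta(c)^2\,dc.$$

*Proof.* For $b\le b_*$, Proposition 2.1 and (4.6) give
$$I(c_1/k)\le\Big(\frac12\int_0^{c_1}(1-\theta(c)^2)\,dc+o(1)\Big)H.$$
Increasing $a$ amounts to adding independent gamma variables to $Y$, so this bound holds for every $b$. By Proposition 2.1, the loss of any estimator on $s>c_1/k$ is at least $H-I(c_1/k)$. Add the two contributions. ∎

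### 4.4. The lower bound in Theorem 1.3

If $c_*(b)=1$, the bound is $\mathcal L(\hat u)\ge H$. Otherwise fix $c<c_*(b)$. By (4.2), $K(b,c)<\infty$.

Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the ball given $i,j\in S$ and given $i,j\notin S$. By Section 4.2, they are within $o(1)$ of two laws with relative entropy at most $2K(b,c)$. So events whose $\mathbb P_0$-probability tends to zero also have $\mathbb P_1$-probability tending to zero. It follows that, for any $t_n\to\infty$,
$$
\inf_f\big\{\mathbb E_1(1-f)^2+t_n\mathbb E_0f^2\big\}\to1.\tag{4.7}
$$
Indeed, if the expression in braces is at most $1$, then $f\to0$ in probability under $\mathbb P_0$, and hence under $\mathbb P_1$.

For a local estimator, let $f_y$ be the value of $\hat u_p/\ell_s(y)$ when $Y_p=y$, viewed as a function of the ball. The loss on $p$ is at least
$$
\rho^2\int_0^1\Big[\mathbb E_1(1-f_y)^2+\frac{(1-\rho)^2}{\rho^2\Lambda_s(y)}\,\mathbb E_0f_y^2\Big]J_s(dy).
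$$
On $(0,1]$ we have $\Lambda_s=O(1/\rho)$. Thus (4.7) and (4.1) give $\mathcal L_s(\hat u)\ge(1-o(1))cH/2$, uniformly over local estimators.

By Fatou's lemma, Corollary 4.4 applies for every $c_1\in(1,c_*(b))$. Letting $c_1\uparrow c_*(b)$ proves the lower bound. With Proposition 4.1, this completes the proof of Theorem 1.3. ∎

## 5. Low-degree lower bounds

We treat CIR and Gaussian noise together. Write $\mathrm{KL}(s)$ and $\chi^2(s)$ for the divergences of the law of $Y_p$ given $Z_p=1$ from its law given $Z_p=0$. In both cases $\chi^2$ increases with $s$.

**Proposition 5.1.** *Suppose that $\limsup_n e\,\chi^2(s_1)k^2/n<1$ and $D\chi^2(s_1)\to0$. Then every estimator of degree $D$ satisfies*
$$
\int_0^{s_1}\mathcal L_s(\hat u)\frac{ds}s\ge d\rho^2\big(\mathrm{KL}(s_1)-O(\rho^2\chi^2(s_1))\big).
$$

*Proof.* Fix $s\le s_1$ and $p=\{i,j\}$. We first show that there is a constant $C$ such that every function $f(Y_{-p})$ of degree $D$ satisfies
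$$
\mathbb E[f\mid Z_p=1]^2\le C\,\mathbb E[f^2(1-Z_p)].\tag{5.1}
$$
We may assume that the right side is finite. Then $f$ is square integrable under the product law with $S=\emptyset$, whose expectation we denote by $\mathbb E_\emptyset$.

For a set $\mathcal A$ of pairs other than $p$, let $V(\mathcal A)$ be its vertex set, and put
$$
h_{\mathcal A}=\prod_{p'\in\mathcal A}(\Lambda_s(Y_{p'})-1),\qquad\hat f(\mathcal A)=\mathbb E_\emptyset[fh_{\mathcal A}].
$$
Then $\hat f(\mathcal A)=0$ for $|\mathcal A|>D$, and $\mathbb E[f\mid S]=\sum_{V(\mathcal A)\subset S}\hat f(\mathcal A)$.

Call $\mathcal A$ *rooted* if $|\mathcal A|\le D$ and each of its components contains $i$ or $j$. The empty set is rooted. For rooted $\mathcal A$, put $V_{\mathcal A}=V(\mathcal A)\cup\{i,j\}$ and
$$
\psi_{\mathcal A}=h_{\mathcal A}\,\frac{\mathbf 1\{S\cap V_{\mathcal A}=\emptyset\}}{(1-\rho)^{|V_{\mathcal A}|}} .
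$$
These functions vanish when $Z_p=1$. They are orthogonal, because a pair lying in exactly one of two rooted sets contributes an independent centered factor. Their squared norms are $\chi^2(s)^{|\mathcal A|}(1-\rho)^{-|V_{\mathcal A}|}$. Moreover,
$$
\mathbb E[f\psi_{\mathcal A}]=\sum_{\mathcal B:\ V(\mathcal B)\cap V_{\mathcal A}=\emptyset}\hat f(\mathcal A\cup\mathcal B)\,\rho^{|V(\mathcal B)|}.
$$
Every set of at most $D$ pairs splits uniquely into its rooted part $\mathcal A$ and such a set $\mathcal B$. Hence
$$
\mathbb E[f\mid Z_p=1]=\sum_{\mathcal A\text{ rooted}}\rho^{|V_{\mathcal A}|-2}\,\mathbb E[f\psi_{\mathcal A}].
$$

By Cauchy–Schwarz, it remains to bound $\sum_{\mathcal A}\rho^{2(|V_{\mathcal A}|-2)}\mathbb E\psi_{\mathcal A}^2$. A rooted set with $v\le D$ vertices besides $i$ and $j$ contains a spanning forest with $v$ edges, rooted at $i$ and $j$. On a given vertex set there are $2(v+2)^{v-1}\le e^{v+2}v!$ such forests. There are at most $2Dv$ further pairs that the set may contain. The sum is therefore at most
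$$
\frac{e^2}{(1-\rho)^2}\sum_{v\ge0}\Big(\frac{e\,n\rho^2\chi^2(s)\,e^{2D\chi^2(s)}}{1-\rho}\Big)^v=O(1).
$$
This proves (5.1).

Let $W$ be the weight in the loss, so $W=y$ for CIR noise and $W=s/2$ for Gaussian noise. Let $Q$ denote the law of $Y_p$ given $Z_p=0$. Apply (5.1) to $\hat u_p$ with $Y_p=y$ fixed, and use Jensen's inequality on the event $Z_p=1$. The loss on $p$ is at least
$$
\int W\min_{x\in\mathbb R}\Big\{\rho^2\Lambda_s(x-\ell_s)^2+\frac{x^2}C\Big\}\,dQ=\rho^2\int\frac{W\ell_s^2\Lambda_s}{1+C\rho^2\Lambda_s}\,dQ .
$$
Define $\beta$ by $\beta/(1-\beta)=C\rho^2$. The right side is $\rho^2/\beta$ times the optimal loss for a single Bernoulli$(\beta)$ entry. By Proposition 2.1, its integral over $s\le s_1$ is $\rho^2/\beta$ times the mutual information of that entry at level $s_1$. This information is at least
$$
\beta\int\log\frac{\Lambda_{s_1}}{1+\beta(\Lambda_{s_1}-1)}\,dP_{s_1}\ge\beta\big(\mathrm{KL}(s_1)-\beta\chi^2(s_1)\big).
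$$
Summing over $p$ completes the proof. ∎

*Proof of Theorem 1.2.* Each choice of $s_1$ below satisfies the hypotheses of Proposition 5.1. For CIR noise this follows from Lemma 2.2. In each case the error term is $O(d\rho^4\chi^2(s_1))=O(k\rho)=o(k)$.

1. For Gaussian noise, $\chi^2(s)=e^s-1$ and $\mathrm{KL}(s)=s/2$. Take $s_1=(1-\delta)n/(ek^2)$, and then let $\delta\downarrow0$.
2. Take $s_1=\sqrt{na}/(2k)$. Lemma 2.2 and Jensen's inequality give $J(s)\ge se^{-s}/(a+1+a/s)$. By Proposition 2.1, $\mathrm{KL}(s_1)=\Omega(\min\{s_1,s_1^2/a\})$. Multiply by $d\rho^2\sim k^2/2$.
3. Take $s_1=c_1/k$ with $1<c_1<\sqrt{b/e}$. By Proposition 2.1 and (4.1), $d\rho^2\mathrm{KL}(s_1)\sim c_1H/2$. Apply Corollary 4.4 and let $c_1\uparrow\sqrt{b/e}$. ∎

For $\kappa\le1/2$ and $D=n^{o(1)}$, one can instead take $\chi^2(s_1)=1/(D\log n)$. This gives $\mathcal L(\hat u)\ge k^{2-o(1)}$ for Gaussian noise and for CIR noise with fixed $a$. The contrast with Theorem 1.1 therefore holds for every $\kappa\in(0,1)$.

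## 6. Conclusion

On sparse rank-one matrices, replacing Gaussian noise by a scalar CIR process makes the score computable in polynomial time. The transition occurs when the shape parameter is of order $1/n$, and for local estimators it occurs exactly at $b_*/n$. This suggests scaling the shape parameter with the size of the problem when the data are sparse.

Two questions remain open. For $b_*<b\le e$, our lower bound covers local estimators but not all low-degree ones. For $b\le b_*$, we obtain excess loss $o(H)$, and we do not know whether the inverse-polynomial accuracy of Theorem 1.1 is attainable.

## Appendix A. Proof of Lemma 4.3

Write $\eta_n$ for any quantity of absolute value at most $n^{-\kappa+o(1)}$. By Lemma 2.2, uniformly for $\tau\le y\le\log^2n$,
$$
n\,g_a(y)=(1+\eta_n)\frac{be^{-y}}y,\qquad n\rho\,g_a(y)\Lambda_s(y)=(1+\eta_n)\Big(\frac{\rho b}y+c\Big)e^{-y}.\tag{A.1}
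$$
Let $q=Q([\tau,\infty))$ and $q'=P_s([\tau,\infty))$. The gamma density and the Poisson mixture representation give
$$nq=\omega([\tau,\infty))+\eta_n,\qquad k(q'-q)=ce^{-\tau}+\eta_n.$$

Fix a regular marked pair of trees with $v\le M$ vertices. Suppose that $m$ of them have depth less than $R$, and that $m_1$ of these are marked. The density of the event that the ball equals this pair is a product of three factors.

The first factor chooses the names and marks of the non-root vertices and the weights of the tree edges. There are $(1+\eta_n)n^{v-2}$ choices of names. By (A.1), this factor is $1+\eta_n$ times the product of the corresponding birth intensities of $\mathbf T$.

The second factor is the probability that no other pair inside the ball belongs to $G$. It equals $1-O(M^2q')=1+\eta_n$.

The third factor is the probability that no outside vertex is adjacent to a vertex of depth less than $R$. These events are independent over the $n-v$ outside vertices, so this probability is
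$$
\Big(1-mq-m_1\rho(q'-q)+O\big(M^2(q^2+\rho q'^2)\big)\Big)^{n-v}=(1+\eta_n)\exp\big(-m\,\omega([\tau,\infty))-m_1ce^{-\tau}\big).
$$

The product of the birth intensities and this exponential is the density for two independent copies of $\mathbf T$. This proves the first claim.

Each vertex of $\mathbf T$ has $O(\log n)$ children in expectation, so its first $R$ generations have expected size at most $(\log n)^{2R}$. By Markov's inequality, two copies have more than $M$ vertices with probability $O((\log n)^{-R})$. They contain a weight above $\log^2n$ with probability $n^{-\omega(1)}$. The second claim now follows from the first. ∎
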